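# Separoids: Short proofs of the basic representation and orthogonoid theorems

Claude

*Autonomous unpublished manuscript*

We give a short proof of Dawid's theorem that every separoid becomes a basic separoid under its natural quasiorder, and stays strong if it was strong. We first identify elements that the independence relation cannot tell apart, and then recognise the natural quasiorder as the order of the quotient. We also obtain Dawid's correspondence between orthogonoids and basic separoids on a lattice from one change of variables. His characterisations of modular and distributive lattices follow by applying this correspondence to the relation that holds for all pairs.

**Keywords:** basic separoid, chain rule, conditional independence, distributive, modular, orthogonoid, semilattice, strong separoid, syntactic congruence

## Introduction

Separoids were introduced by Dawid [4] as an algebraic setting for the calculus of conditional independence [3,9]. That paper does not label any one result as its main theorem. We take it to be the structure theorem that applies to all separoids, the *basic representation* [4, theorem 2.12], together with its companions [4, theorems 2.5, 2.8, 2.11, 2.13 and corollary 2.14]. We also prove the other natural candidates: the orthogonoid correspondence [4, theorems 3.1, 3.2] and the lattice characterisations [4, theorems 4.1, 4.2, 4.4]. All are proved under their original hypotheses, and no result of [4] is assumed.

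The earlier proofs known to us verify the required properties one at a time. For the basic representation, Dawid shows that the natural quasiorder is transitive, that it has joins, that its kernel preserves independence, and that the axioms hold for it. Harremoës [7, theorem 27], working on lattices, likewise derives transitivity and the join property separately. The orthogonoid correspondence is proved in [4] by checking each axiom in each direction. Kohlas [8, section 2.1] proves the characterisation of modularity by direct verification, and Adler [1, exercise 1.7] has a model-theoretic counterpart.

Two lemmas replace most of this work. Lemma 2.1 identifies the natural quasiorder with the order of a quotient that is a separoid by construction, so transitivity, joins and the axioms need no further argument. Lemma 3.1 shows that the separoid and orthogonoid axioms are the same conditions in different variables, so both directions are proved together.

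Part I contains these lemmas and the two structure theorems. Part II deduces the results on modular and distributive lattices.

# Part I. General structure

Section 1 recalls the axioms and puts them in a convenient form. Section 2 treats the basic representation, and section 3, which is independent of it, treats orthogonoids.

## 1. Separoids

Let $\leqslant$ be a quasiorder on $\mathcal S$ under which any two elements have a join. We write $x\doteq y$ when $x\leqslant y\leqslant x$, and often abbreviate the join $x\vee y$ to $xy$.

**Definition 1.1.** A ternary relation $\perp\!\!\!\perp$ on $\mathcal S$ is a *separoid* if, for every choice of the joins involved:

- P1: $x\perp\!\!\!\perp y\mid x$;
- P2: $x\perp\!\!\!\perp y\mid z$ implies $y\perp\!\!\!\perp x\mid z$;
- P3: $x\perp\!\!\!\perp y\mid z$ and $w\leqslant y$ imply $x\perp\!\!\!\perp w\mid z$;
- P4: $x\perp\!\!\!\perp y\mid z$ and $w\leqslant y$ imply $x\perp\!\!\!\perp y\mid zw$;
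- P5: $x\perp\!\!\!\perp y\mid z$ and $x\perp\!\!\!\perp w\mid yz$ imply $x\perp\!\!\!\perp yw\mid z$.

It is *basic* if $x\perp\!\!\!\perp x\mid y$ implies $x\leqslant y$. It is *strong* if $\mathcal S$ is a lattice and:

- P6: for $z,w\leqslant y$, the statements $x\perp\!\!\!\perp y\mid z$ and $x\perp\!\!\!\perp y\mid w$ imply $x\perp\!\!\!\perp y\mid z\wedge w$.

### 1.1. Passage to a partial order

A separoid respects $\doteq$. For the first two arguments this follows from P2 and P3. For the third, suppose $x\perp\!\!\!\perp y\mid z$ and $z\doteq z'$. We have $x\perp\!\!\!\perp z'\mid z'$ by P1 and P2, and $z$ is a choice of $z'\vee z'$. Hence P5 and P3 give $x\perp\!\!\!\perp y\mid z'$.

Separoids on $\mathcal S$ are therefore the same as separoids on $\mathcal S/{\doteq}$. Our theorems transfer between the two, and from now on we assume without loss of generality that $\leqslant$ is antisymmetric.

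### 1.2. The chain rule

The following reformulation is familiar from the theory of semi-graphoids [9,11].

**Lemma 1.1.** Axioms P3–P5 are together equivalent to the *chain rule*

$$
t\perp\!\!\!\perp uv\mid c\quad\Longleftrightarrow\quad t\perp\!\!\!\perp u\mid c\ \text{ and }\ t\perp\!\!\!\perp v\mid uc. \tag{1}
$$

*Proof.* The implication $\Leftarrow$ is P5. The implication $\Rightarrow$ follows from P3 and P4, and gives them both back on taking $u=w\leqslant y=v$. □

In any separoid, P1–P3 give

$$
x\perp\!\!\!\perp y\mid z\quad\text{whenever } x\leqslant z \text{ or } y\leqslant z. \tag{2}
$$

Taking $u=c$ in (1), and using symmetry, we then obtain

$$
x\perp\!\!\!\perp y\mid z\quad\Longleftrightarrow\quad xz\perp\!\!\!\perp yz\mid z. \tag{3}
$$

## 2. The basic representation

Fix a separoid $(\mathcal S,\leqslant,\perp\!\!\!\perp)$. Write $x\preceq y$ for $x\perp\!\!\!\perp x\mid y$, and $x\simeq y$ for $x\preceq y\preceq x$. Dawid calls $\preceq$ the *natural quasiorder*. We do not yet know that it is transitive.

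### 2.1. Interchangeable elements

We borrow a standard construction, known as the syntactic congruence in automata theory [5] and the Leibniz congruence in algebraic logic [2].

**Definition 2.1.** Elements $a$ and $a'$ are *interchangeable*, written $a\approx a'$, if

$$
t\perp\!\!\!\perp au\mid c\ \Longleftrightarrow\ t\perp\!\!\!\perp a'u\mid c
\qquad\text{and}\qquad
t\perp\!\!\!\perp b\mid au\ \Longleftrightarrow\ t\perp\!\!\!\perp b\mid a'u
$$

for all $t,b,c,u\in\mathcal S$, and also with $u$ omitted.

This is an equivalence relation, and $a\approx a'$ implies $av\approx a'v$, since $v$ can be absorbed into $u$. The classes $[a]$ thus form a join semilattice, with $[a]\vee[b]=[ab]$. By the definition and P2, the truth of $x\perp\!\!\!\perp y\mid z$ depends only on the three classes. Properties P1, P2 and (1) have no order hypotheses, so they pass to classes on choosing representatives. Hence *the quotient $\mathcal S/{\approx}$ is a separoid*.

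It remains only to identify its order.

**Lemma 2.1.** $x\preceq y$ if and only if $xy\approx y$.

*Proof.* We have $x\perp\!\!\!\perp x\mid xy$ by (2), so $xy\approx y$ implies $x\preceq y$.

Conversely, let $x\perp\!\!\!\perp x\mid y$. For any $t$ and any $c\geqslant y$, we have $x\perp\!\!\!\perp ct\mid xy$ by (2), and so $x\perp\!\!\!\perp xct\mid y$ by P5. Then P4, P3 and P2 give

$$
t\perp\!\!\!\perp x\mid c\qquad\text{for all } t \text{ and all } c\geqslant y. \tag{4}
$$

Now, for arbitrary $t,b,c$, expand $t\perp\!\!\!\perp bx\mid c$ by the chain rule in both orders, and delete the statements supplied by (4):

$$
t\perp\!\!\!\perp bx\mid c\ \Longleftrightarrow\ t\perp\!\!\!\perp b\mid c\qquad\text{if } y\leqslant bc, \tag{5}
$$

$$
t\perp\!\!\!\perp bx\mid c\ \Longleftrightarrow\ t\perp\!\!\!\perp b\mid xc\qquad\text{if } y\leqslant c. \tag{6}
$$

The first requirement for $xy\approx y$ is (5) with $b=yu$. The second is (5) and (6) with $c=yu$. In both cases $u$ may be omitted. □

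**Theorem 2.2 (Basic representation).** For every separoid $(\mathcal S,\leqslant,\perp\!\!\!\perp)$:

(i) $\preceq$ is a quasiorder containing $\leqslant$, and $x\vee y$ is a join of $x$ and $y$ under $\preceq$;

(ii) the truth of $x\perp\!\!\!\perp y\mid z$ depends only on the $\simeq$-classes of $x,y,z$;

(iii) $(\mathcal S,\preceq,\perp\!\!\!\perp)$ is a basic separoid.

*Proof.* Lemma 2.1 says that $x\preceq y$ if and only if $[x]\leqslant[y]$. In particular $\simeq$ equals $\approx$. So $(\mathcal S,\preceq,\perp\!\!\!\perp)$ is the separoid $\mathcal S/{\approx}$ with each element replaced by a class of equivalent copies, and the joins of $x$ and $y$ in it are the members of $[xy]$. It is basic by the definition of $\preceq$. □

*Remark.* Statement (4) is a form of [4, lemma 2.4], and (5) and (6) do the work of [4, lemma 2.10 and theorem 2.11]. The saving is that this work now proves the whole theorem. The derivations of transitivity and joins in [4,7], and the rechecking of the axioms for $\preceq$, are no longer needed.

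### 2.2. The strong case

The extension to strong separoids uses essentially Dawid's argument.

**Theorem 2.3.** If $(\mathcal S,\leqslant,\perp\!\!\!\perp)$ is strong, then $x\wedge y$ is a meet of $x$ and $y$ under $\preceq$, and $(\mathcal S,\preceq,\perp\!\!\!\perp)$ is strong.

*Proof.* By theorem 2.2(i), $x\wedge y$ is a lower bound. Suppose $w\preceq x$ and $w\preceq y$. By (4) and P2, $w\perp\!\!\!\perp wxy\mid x$ and $w\perp\!\!\!\perp wxy\mid y$. Then P6 and P3 give $w\preceq x\wedge y$.

If $z,w\preceq y$, then $y\simeq yzw$. By theorem 2.2(ii), P6 for $\preceq$ therefore follows from P6 for $\leqslant$, applied with $yzw$ in place of $y$. □

## 3. Orthogonoids

Let $\mathcal L$ be a lattice. Since meets now appear throughout, we write joins in full.

**Definition 3.1.** A binary relation $\perp$ on $\mathcal L$ is an *orthogonoid* if:

- G1: $x\leqslant y$ implies $x\perp y$;
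- G2: $x\perp y$ implies $y\perp x$;
- G3: $x\perp y$ and $x\wedge y\leqslant z\leqslant y$ imply $x\perp z$;
- G4: $x\perp y$ and $x\wedge y\leqslant z\leqslant y$ imply (a) $(x\vee z)\wedge y\doteq z$ and (b) $(x\vee z)\perp y$;
- G5: $x\perp z$, $(x\vee z)\perp y$ and $(x\vee z)\wedge y\doteq z$ imply $x\perp y$.

It is *strong* if also:

- G6: $x\perp z$ and $y\perp z$ imply $(x\wedge y)\perp z$.

By G2 and G3 an orthogonoid respects $\doteq$, so we may again assume that the order is antisymmetric. The equation $(x\vee z)\wedge y=z$ forces $x\wedge y\leqslant z\leqslant y$. Thus G3–G5 say exactly that, whenever $x\wedge y\leqslant z\leqslant y$,

$$
x\perp y\quad\Longleftrightarrow\quad x\perp z,\ \ (x\vee z)\perp y\ \text{ and }\ (x\vee z)\wedge y=z. \tag{7}
$$

For modular lattices this is condition G7 of [4].

Dawid's translations between binary and ternary relations are

$$
x\perp\!\!\!\perp y\mid z\quad\Longleftrightarrow\quad (x\vee z)\perp(y\vee z)\ \text{ and }\ (x\vee z)\wedge(y\vee z)=z, \tag{8}
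$$

$$
x\perp y\quad\Longleftrightarrow\quad x\perp\!\!\!\perp y\mid x\wedge y. \tag{9}
$$

Note that (8) implies (9), on putting $z=x\wedge y$.

**Lemma 3.1.** Let $\perp$ be any binary relation on $\mathcal L$, and define $\perp\!\!\!\perp$ by (8). Then $\perp\!\!\!\perp$ is a separoid if and only if $\perp$ is an orthogonoid.

*Proof.* P1 reads $x\perp(x\vee y)$, which is G1. P2 is equivalent to G2, by (8) and (9). In the chain rule (1), put

$$
x=t\vee c,\qquad z=u\vee c,\qquad y=u\vee v\vee c.
$$

The quadruples so obtained are exactly those with $c\leqslant x$ and $c\leqslant z\leqslant y$, as one sees by taking $(t,u,v)=(x,z,y)$. The rule becomes

$$
\left\{\begin{array}{c}x\perp y\\ x\wedge y=c\end{array}\right\}
\quad\Longleftrightarrow\quad
\left\{\begin{array}{c}x\perp z\\ x\wedge z=c\end{array}\right\}
\ \text{ and }\
\left\{\begin{array}{c}(x\vee z)\perp y\\ (x\vee z)\wedge y=z\end{array}\right\}.
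$$

The right side implies $x\wedge y=x\wedge(x\vee z)\wedge y=x\wedge z=c$. So both sides are false unless $c=x\wedge y$. When $c=x\wedge y$, the equation $x\wedge z=c$ is automatic, and what remains is (7). □

**Theorem 3.2.** On any lattice, (8) and (9) are mutually inverse bijections between orthogonoids and basic separoids. An orthogonoid is strong if and only if its separoid is strong.

*Proof.* By lemma 3.1, an orthogonoid gives a separoid, from which (9) recovers it. This separoid is basic, since $x\perp\!\!\!\perp x\mid z$ forces $x\vee z=z$ in (8).

Conversely, let $\perp\!\!\!\perp$ be a basic separoid and define $\perp$ by (9). If $x\perp\!\!\!\perp y\mid z$, then $m=(x\vee z)\wedge(y\vee z)$ satisfies $m\perp\!\!\!\perp m\mid z$, by (3), P2 and P3. Hence $m=z$. Together with (3), this shows that (8) holds, so $\perp$ is an orthogonoid by lemma 3.1.

Assume P6, and let $x\perp z$ and $y\perp z$. By (9), P2 and P3, we have $(x\wedge y)\perp\!\!\!\perp z\mid x\wedge z$ and $(x\wedge y)\perp\!\!\!\perp z\mid y\wedge z$. So P6 gives $(x\wedge y)\perp z$.

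Finally, assume G6 and the hypotheses of P6, and put $m=(x\vee z)\wedge(x\vee w)$. By (8) and G6, $m\perp y$ and $m\wedge y=z\wedge w$. Thus $m\perp\!\!\!\perp y\mid z\wedge w$, and P6 follows because $x\leqslant m$. □

*Remark.* The use of the basic property above is that of [4, lemma 2.1], and the passage between P6 and G6 is also Dawid's. Lemma 3.1 replaces his separate verifications of G1–G5 and P1–P5. Its change of variables is in the spirit of the "full transitivity" rule of model theory [1] and of Simpson's treatment of independence through commuting squares [10].

Theorem 3.1 of [4] also covers non-basic separoids on modular lattices. We obtain that case in corollary 4.2.

# Part II. Lattice models

We now apply section 3 to the binary relation that holds for all pairs. No separoid axiom has to be checked for any of the three ternary relations below.

## 4. Modularity and distributivity

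On a lattice $\mathcal L$, define

$$
\begin{aligned}
x\perp\!\!\!\perp_M y\mid z&\quad\Longleftrightarrow\quad (x\vee z)\wedge(y\vee z)=z,\\
x\perp\!\!\!\perp_m y\mid z&\quad\Longleftrightarrow\quad x\wedge(y\vee z)\leqslant z,\\
x\perp\!\!\!\perp_d y\mid z&\quad\Longleftrightarrow\quad x\wedge y\leqslant z.
\end{aligned}
$$

We use the following standard forms of the lattice laws [6]. The lattice is *modular* if $(x\vee z)\wedge y=(x\wedge y)\vee z$ whenever $z\leqslant y$. It is *distributive* if $(x\vee z)\wedge(y\vee z)=(x\wedge y)\vee z$ always, and it is then also modular.

**Theorem 4.1.** The relation $\perp\!\!\!\perp_M$ is a separoid if and only if $\mathcal L$ is modular. It is then basic and strong.

*Proof.* This relation arises from (8) when $x\perp y$ holds for all $x,y$. For that choice, all of G1–G6 are trivial except G4(a), which says

$$
x\wedge y\leqslant z\leqslant y\quad\Longrightarrow\quad(x\vee z)\wedge y=z.
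$$

This is a special case of the modular law. It also implies the modular law, on replacing an arbitrary $z\leqslant y$ by $(x\wedge y)\vee z$. Now apply lemma 3.1 and theorem 3.2. □

**Corollary 4.2.** For any separoid $\perp\!\!\!\perp$ on a modular lattice, (9) defines an orthogonoid, which is strong if $\perp\!\!\!\perp$ is strong.

*Proof.* Axioms P1–P6 are preserved by intersection. So $\perp\!\!\!\perp\cap\perp\!\!\!\perp_M$ is a basic separoid, and is strong if $\perp\!\!\!\perp$ is. It gives the same relation (9) as $\perp\!\!\!\perp$, because $x\perp\!\!\!\perp_M y\mid x\wedge y$ always holds. Apply theorem 3.2. □

**Corollary 4.3.** The relation $\perp\!\!\!\perp_m$ is a separoid if and only if $\mathcal L$ is modular, and $\perp\!\!\!\perp_d$ is a separoid if and only if $\mathcal L$ is distributive. When either is a separoid, it equals $\perp\!\!\!\perp_M$ and is basic and strong.

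*Proof.* If either relation is a separoid, then (3) shows that it equals $\perp\!\!\!\perp_M$. By theorem 4.1, it is then basic and strong, and $\mathcal L$ is modular. In the case of $\perp\!\!\!\perp_d$, the trivially true statement $x\perp\!\!\!\perp_d y\mid(x\wedge y)\vee z$ becomes $x\perp\!\!\!\perp_M y\mid(x\wedge y)\vee z$, which is the distributive law.

Conversely, $(x\vee z)\wedge(y\vee z)$ equals $\{x\wedge(y\vee z)\}\vee z$ in a modular lattice, and $(x\wedge y)\vee z$ in a distributive one. So $\perp\!\!\!\perp_m$, respectively $\perp\!\!\!\perp_d$, coincides with the separoid $\perp\!\!\!\perp_M$. □

The two identities in the last paragraph are used in the same way in [4,8].

## 5. Conclusion

Theorems 2.2 and 2.3 give the basic representation of [4, section 2.1] for arbitrary separoids, including the strong case. Theorem 3.2 and corollary 4.2 give [4, theorems 3.1 and 3.2]. Theorem 4.1 and corollary 4.3 give [4, theorems 4.1, 4.2 and 4.4]. We have not treated the other models studied in [4].

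The results are Dawid's, and the chain rule and the syntactic congruence are standard tools. Our contribution is the way they are used in lemmas 2.1 and 3.1. Expanding one statement by the chain rule in two orders identifies the natural quasiorder, and rewriting the chain rule in new variables identifies the orthogonoid axioms.

## References

[1] H. Adler, *Explanation of Independence*, Dissertation, Albert-Ludwigs-Universität Freiburg (2005), arXiv:math/0511616.

[2] W.J. Blok and D. Pigozzi, *Algebraizable Logics*, Memoirs of the American Mathematical Society 77, No. 396 (1989).

[3] A.P. Dawid, Conditional independence in statistical theory (with Discussion), Journal of the Royal Statistical Society, Series B 41 (1979) 1–31.

[4] A.P. Dawid, Separoids: A mathematical framework for conditional independence and irrelevance, Annals of Mathematics and Artificial Intelligence 32 (2001) 335–372.

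[5] S. Eilenberg, *Automata, Languages, and Machines*, Vol. A (Academic Press, New York, 1974).

[6] G. Grätzer, *General Lattice Theory* (Academic Press, New York, 1978).

[7] P. Harremoës, Lattices with non-Shannon inequalities (2015), arXiv:1502.04336.

[8] J. Kohlas, Algebras of information: A new and extended axiomatic foundation (2017), arXiv:1701.02658.

[9] J. Pearl, *Probabilistic Reasoning in Intelligent Systems* (Morgan Kaufmann, San Mateo, CA, 1988).

[10] A. Simpson, Category-theoretic structure for independence and conditional independence, Electronic Notes in Theoretical Computer Science 336 (2018) 281–297.

[11] M. Studený, *Probabilistic Conditional Independence Structures* (Springer, London, 2005).
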